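# A LOWER BOUND ON RANDOM RESTARTS FOR THE MAXIMAL CORRELATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Horst–Jacobi and Gauss–Seidel algorithms may miss the absolute maximum correlation. The usual remedies are random restarts and the starting point strategy of Zhang and Chu. We bound what these remedies can achieve. Fix $m\ge2$ sets of at least three variables each, and let $N$ be the total dimension of the corresponding unit spheres with the smallest one omitted. For every small $\delta$ we construct a positive definite matrix on which a uniformly random start reaches a fraction $1-\delta$ of the maximum with probability at most $\delta^{(N-1)/2-o(1)}$. The Zhang–Chu corrections at limit points do not improve this bound, and their eigenvector start always fails. Conversely, the probability is at least a constant times $\delta^{N/2}$ for every positive definite matrix. The worst-case exponent is thus determined to within $1/2$. The examples are unevenly scaled: one diagonal block has norm of order $\delta$.

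## 1. Introduction

The maximal correlation problem (MCP) seeks one linear combination from each of $m\ge 2$ sets of variables so that their sum has the largest possible variance. Let $\mathcal P=\{n_1,\dots,n_m\}$ be a partition of $n$, and let $A=(A_{ij})$ be a symmetric positive definite matrix partitioned accordingly. The problem is to compute
$$r^*=\max_{x\in\mathcal M}r(x),\qquad r(x)=x^\top Ax,\qquad \mathcal M=\{x:\|x_1\|=\dots=\|x_m\|=1\}.$$
Its critical points solve the multivariate eigenvalue problem (MEP) $Ax=\Lambda x$, where $\Lambda=\operatorname{diag}\{\lambda_1I,\dots,\lambda_mI\}$.

The two standard iterations [4, 6] can both be written as
$$\Lambda^{(k)}x^{(k+1)}=Ax^{(k)}+Ls^{(k)},\qquad s^{(k)}=x^{(k+1)}-x^{(k)}.\tag{1.1}$$
The scalars $\lambda_i^{(k)}\ge0$ normalize the blocks, and a block whose right side vanishes is left unchanged. The Horst–Jacobi algorithm has $L=0$. In the Gauss–Seidel algorithm, $L$ is the strictly block lower triangular part of $A$. Since $2s_i^{(k)\top}x_i^{(k+1)}=\|s_i^{(k)}\|^2$, we have, as in [4, 10],
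$$r(x^{(k+1)})-r(x^{(k)})=s^{(k)\top}\big(\Lambda^{(k)}+A-L-L^\top\big)s^{(k)}.\tag{1.2}$$
The matrix $A-L-L^\top$ is positive definite. Hence $r(x^{(k)})$ increases to a limit $r_\infty(x^{(0)})$, and every accumulation point solves the MEP with $\lambda_i\ge0$.

This limit may be smaller than $r^*$. Zhang and Chu [10, Theorem 3.2] proved that every global maximizer satisfies
$$\lambda_i\ge\sigma_1(A_{ii}),\qquad i=1,\dots,m,\tag{1.3}$$
where $\sigma_1$ denotes the largest eigenvalue. Let $v_i$ be a unit eigenvector for $\sigma_1(A_{ii})$. Their strategy initializes some or all blocks at $v_i$. When a solution of the MEP violates (1.3), it applies the *reflection* $x_i\mapsto x_i-2(v_i^\top x_i)v_i$, or a rotation towards $v_i$, and resumes the iteration.

We allow somewhat more. A *correction* replaces one block $x_i$ by any unit vector $\alpha x_i+\alpha' v_i$ with $|\alpha|\le1$. A *corrected run* executes (1.1) and takes an accumulation point. If that point satisfies (1.3), the run stops. Otherwise finitely many corrections are applied and the process is repeated.

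The experiments in [10] show high success rates for the strategy, reaching 100% on several problems with $m=2$. Some theory also encourages the hope for a general guarantee. For nonnegative irreducible $A$, suitable nonnegative starts lead to the global maximizer [12]. For $m=2$, global optimality is equivalent to $A-\Lambda\preceq0$ [5], so that $r^*=2\min_t\sigma_1(A+t\operatorname{diag}\{I,-I\})$ is the value of a convex problem. For the related trust-region subproblem, simple first-order methods find the global solution from one or two easily chosen starts [1, 3]. On the negative side, nonglobal local maximizers on products of spheres are well documented [4, 5, 7, 9]. Their existence does not limit the probability of success, and we know of no earlier worst-case bound on that probability for the MCP.

For either algorithm, with $x^{(0)}$ uniformly distributed on $\mathcal M$, define
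$$\pi(\delta)=\inf_{A\succ0}\Pr\big[r_\infty(x^{(0)})\ge(1-\delta)r^*\big],\qquad N=\sum_{i=1}^m(n_i-1)-\min_i(n_i-1).$$
Thus $1/\pi(\delta)$ is the worst-case expected number of restarts.

**Theorem 1.1.** *Suppose $m\ge2$, all $n_i\ge3$, and $0<\eta<1$. There are positive constants $c(\mathcal P)$ and $C(\mathcal P,\eta)$ such that, for both algorithms,*
$$c\,\delta^{N/2}\le\pi(\delta)\le C\,\delta^{(1-\eta)(N-1)/2},\qquad 0<\delta<1.$$
*The upper bound also holds for corrected runs. Moreover, if a prescribed nonempty set of blocks is initialized at $\pm v_i$, then for every small $\delta$ there is an $A\succ0$ on which every corrected run stays below $(1-\delta)r^*$.*

For comparison, sampling $\mathcal M$ without iterating at all succeeds with probability at least $c\,\delta^{(n-m)/2}$, by (2.1) below. In the worst case, the iteration and the strategy together lower this exponent by at most $\frac12\min_i n_i$. Already for $\mathcal P=\{3,3\}$, the probability of finding the absolute maximum can be arbitrarily small.

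Section 2 proves the lower bound on $\pi$. Section 3 studies a flow that steers a large set of initial states to one of two equal maxima. Section 4 embeds this flow in an MCP and makes the other maximum slightly higher, which gives the remaining assertions.

## 2. A guaranteed probability of success

In this section $\mathcal P$ is any partition with $m\ge2$. Let $x^*$ be a global maximizer with multipliers $\Lambda^*$, and put
$$\mu=\min_i\lambda_i^*>0,\qquad \mathcal E(x)=\sum_i\lambda_i^*\|x_i-x_i^*\|^2.$$
For $x\in\mathcal M$, the identity [10, (2.10)] gives
$$r^*-r(x)=(x-x^*)^\top(\Lambda^*-A)(x-x^*)\le\mathcal E(x).\tag{2.1}$$

We use a recursion familiar from the analysis of descent methods (see, e.g., [2]):
$$0\le a_{k+1}\le a_k-ca_k^2\quad\Longrightarrow\quad a_k\le \frac1{c(k+1)}.\tag{2.2}$$
We also use the Kreiss matrix theorem [8]: if $G$ has order at most $n$ and $\|(\zeta I-G)^{-1}\|\le K/(|\zeta|-1)$ for $|\zeta|>1$, then $\|G^k\|\le \mathrm{e}nK$ for all $k$. For $H\succeq0$, write $\|v\|_H^2=v^\top Hv$.

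**Lemma 2.1.** *Let $H\succeq0$ and $W$ be real matrices of order at most $n$ with $W+W^\top-H\succeq I$, and put $G=I-W^{-1}H$. There is a $\Gamma\ge1$, depending only on $n$ and a bound for $\|W\|$, such that*
$$\|G^k\|\le\Gamma,\qquad \|(G^kW^{-1})^\top v\|_H\le\frac{\Gamma\|v\|}{\sqrt{k+1}}.$$

*Proof.* The symmetric part of $W$ is at least $(I+H)/2$, so $\|W^{-1}\|\le2$. For $|\zeta|>1$ we have $\operatorname{Re}\frac1{\zeta-1}>-\frac12$, so the Hermitian part of $W+H/(\zeta-1)$ is at least $I/2$. Hence $\|(\zeta I-G)^{-1}\|\le2\|W\|/|\zeta-1|$, and the Kreiss theorem bounds $G^k$.

Let $\|v\|=1$ and $p_k=(G^kW^{-1})^\top v$. These vectors are bounded, and $d=p_{k+1}-p_k$ satisfies $W^\top d=-Hp_k$. Therefore
$$\|p_k\|_H^2\le C\|d\|,\qquad \|p_k\|_H^2-\|p_{k+1}\|_H^2=d^\top(W+W^\top-H)d\ge\|d\|^2.$$
Now apply (2.2). □

**Theorem 2.2.** *For $A\succ0$ and both algorithms, $r^*-r_\infty(x)\le C(\mathcal P)\,\mathcal E(x)^2/\mu$.*

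*Proof.* All constants below depend only on $\mathcal P$. Put $\hat A=\Lambda^{*-1/2}A\Lambda^{*-1/2}$, and define $\hat L$ likewise. By (1.3) and positive definiteness, every block of $\hat A$ has norm at most 1. Write $x_i=x_i^*+\tau_iw_i$ with $\tau_i=\sqrt{\mu/\lambda_i^*}\le1$. Then
$$\mathcal E(x)=\mu\|w\|^2,\qquad F:=\frac{r^*-r(x)}{\mu}=w^\top(I-\hat A)w\in[0,\|w\|^2].$$
We must show that $\lim F_k\le C\|w^{(0)}\|^4$. By monotonicity, it suffices to treat small nonzero $w^{(0)}$.

*Expansion of the objective.* Let $P$ be the orthogonal projector onto the tangent space at $x^*$. Use $u=Pw$ as local coordinates, so that
$$w=u-\mathsf n(u)+O(\|u\|^4),\qquad \mathsf n(u)_i=\tfrac12\tau_i\|u_i\|^2x_i^*.$$
With $H=P(I-\hat A)P$ and $T(u)=2\,\mathsf n(u)^\top\hat Au$, we obtain
$$F=\|u\|_H^2+T(u)+O(\|u\|^4),\qquad 0\preceq H\preceq I.\tag{2.3}$$
For a unit vector $u$, nonnegativity of $F$ at $\pm tu$ gives $|T(u)|\le\|u\|_H^2/t+Ct$ for $0<t\le\frac12$. Letting $t\to\|u\|_H/2$ and rescaling yields
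$$|T(u)|\le C\|u\|^2\|u\|_H.\tag{2.4}$$
The cubic form $T$ satisfies $2v^\top\nabla T(u)=T(u+v)-T(u-v)-2T(v)$. Apply (2.4) with $\|v\|=\|u\|$, and then rescale $v$, to get
$$|v^\top\nabla T(u)|\le C\big(\|u\|^2\|v\|_H+\|u\|\|v\|\|u\|_H\big).\tag{2.5}$$

*Expansion of one sweep.* A superscript $+$ marks the next iterate. With $g=\hat Aw+\hat L(w^+-w)$ and $\theta_i=\lambda_i^{(k)}/\lambda_i^*$, equation (1.1) reads
$$x_i^*+\tau_ig_i=\theta_i(x_i^*+\tau_iw_i^+).$$
Induction on $i$ shows that $g$ and $w^+$ are $O(\|w\|)$. Moreover,
$$\theta_i=1+\tau_ix_i^{*\top}g_i+O(\|w\|^2),\qquad (Pg)_i=\theta_iu_i^+.$$
Put $d=u^+-u$, so that $w^+-w=d+O(\|u\|\|d\|)$. Also,
$$\tfrac12\nabla T(u)_i=(P\hat A\,\mathsf n(u))_i+\tau_i\big(x_i^{*\top}(\hat Au)_i\big)u_i.$$
Substitution gives, with $W=I-P\hat LP$ on the tangent space,
$$Wd=-Hu+e,\qquad e=-\tfrac12\nabla T(u)+O(\|u\|\|d\|+\|u\|^3).\tag{2.6}$$
Lemma 2.1 applies because $W+W^\top-H=I+P(\hat A-\hat L-\hat L^\top)P\succeq I$. Since $\theta_i\ge\frac12$, (1.2) also gives
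$$F-F^+\ge\tfrac12\|d\|^2.\tag{2.7}$$

*Confinement of the iterates.* Let $\varrho=2\Gamma\|w^{(0)}\|$. Suppose that $F_k>K\varrho^4$ for all $k$, where $K$ is a large constant. The constants $C$ below do not depend on $K$.

Assume that $\|u^{(i)}\|\le\varrho$ for all $i\le k$. For these $i$, (2.3) and (2.4) give $\frac12F_i\le\|u^{(i)}\|_H^2\le2F_i$. Then (2.5)–(2.7) give
$$|v^\top e^{(i)}|\le C\big(\varrho^2\|v\|_H+\varrho\|v\|\sqrt{F_i}\big).\tag{2.8}$$
Multiplying (2.6) by $u^{(i)\top}$ yields $\frac12F_i\le C\varrho\|d^{(i)}\|+CF_i/\sqrt K$. Thus $F_i\le C\varrho\|d^{(i)}\|$. By (2.7) and (2.2),
$$F_i\le \frac{C\varrho^2}{i+1},\qquad\text{and hence}\qquad k+1\le \frac{C}{K\varrho^2}.\tag{2.9}$$

Equation (2.6) also gives
$$u^{(k+1)}=G^{k+1}u^{(0)}+\sum_{i=0}^kG^{k-i}W^{-1}e^{(i)}.$$
Pair the sum with a unit vector and use (2.8), (2.9) and Lemma 2.1. Its norm is at most
$$C\varrho^2\sum_{i=0}^k\Big(\frac1{\sqrt{k-i+1}}+\frac1{\sqrt{i+1}}\Big)\le \frac{C\varrho}{\sqrt K}\le\frac\varrho2.$$
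Therefore $\|u^{(k+1)}\|\le\varrho$. By induction (2.9) holds for every $k$, which is impossible. So some $F_k$ is at most $K\varrho^4$. □

**Corollary 2.3.** *For every partition with $m\ge2$, $\pi(\delta)\ge c\,\delta^{N/2}$. For positive definite matrices with unit diagonal, the probability of success is at least $c\,\delta^{(n-m)/4}$.*

*Proof.* Scale $A$ so that $r^*=\sum\lambda_i^*=1$. Let $\lambda_j^*=\mu$ and $N_j=\sum_{i\ne j}(n_i-1)\le N$. A product of spherical caps shows that, for $0<t\le1$,
$$\Pr[\mathcal E\le t]\ge c\,t^{N_j/2}\min\{1,t/\mu\}^{(n_j-1)/2}.$$
If $\mu\le\delta$, take $t=\delta$ and use (2.1). If $\delta\le\mu\le1$, take $t=c\sqrt{\delta\mu}$ and use Theorem 2.2. This gives probability at least
$$c(\delta\mu)^{N_j/4}(\delta/\mu)^{(n_j-1)/4}.$$
This expression is monotone in $\mu$, with endpoint values $c\delta^{N_j/2}$ and $c\delta^{(n-m)/4}$. Since $n-m\le2N$, the first claim follows.

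A matrix with unit diagonal has $\lambda_i^*\ge1$ and $r^*\le mn$. After scaling, $\mu\ge1/(mn)$, which gives the second claim. □

## 3. A flow that favors one of two maxima

Fix an integer $q\ge1$ and $0<\eta<1$, and set
$$\omega=\frac{\eta}{60q},\qquad \omega_0=1,\qquad \omega_\nu=4^{1-\nu}\omega\quad(1\le\nu\le q),\qquad \gamma=\sqrt{\frac{\omega_q}{20q}}.$$
In a Euclidean space of dimension at least three, with standard basis $e_1,e_2,\dots$, define
$$f_0=0.95e_1+0.05e_2,\qquad f_1=\dots=f_q=\gamma e_3,\qquad Q=[f_0,\dots,f_q],\qquad b=0.9e_2.$$
For $1\le a\le1.05$, put
$$E=\operatorname{diag}\{a,0.1,\dots,0.1\},\qquad B=E-QQ^\top.$$
Apart from its leading block $\left(\begin{smallmatrix}a-0.9025&-0.0475\\-0.0475&0.0975\end{smallmatrix}\right)$, the matrix $B$ is diagonal. Direct calculation gives
$$0.05I\preceq B\preceq0.2I,\qquad \|Q\|\le1,\qquad \operatorname{dist}(b,\operatorname{range}Q)>0.89.$$

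If $\|g\|\ge0.8$, the map $y\mapsto(By+g)/\|By+g\|$ contracts the unit sphere by the factor $0.2/0.6=1/3$. Its fixed point $Y(g)$ satisfies
$$(\lambda I-B)Y=g,\qquad \lambda=\lambda(g)\ge0.6.$$
Both $Y$ and $\lambda$ are smooth, with Lipschitz constants at most $2.5$ and $1.5$. Since $\lambda I-B\succ0$, the vector $Y(g)$ is the unique maximizer of $y^\top By+2g^\top y$ on the sphere.

For $z=(z_0,z')\in\mathbb R\times\mathbb R^q$, define
$$\Phi(z,y)=y^\top By+2y^\top(Qz+b)-\|z\|^2=y^\top Ey+2b^\top y-\|z-Q^\top y\|^2.$$
Let $\Psi(z)=\max_{\|y\|=1}\Phi(z,y)$ and $\Psi^*=\max\Psi$. With $\Omega=\operatorname{diag}\{\omega_0,\dots,\omega_q\}$, consider
$$\dot z=\Omega\big(Q^\top Y(Qz+b)-z\big)=\tfrac12\Omega\nabla\Psi(z).\tag{3.1}$$

The equilibria are the points $z=Q^\top y$ with $\|y\|=1$, $(\lambda I-E)y=b$ and $\lambda\ge0.6$. For $a=1$ the only one is $z^\circ=Q^\top e_2$, where $\lambda=1$. For $a>1$ there are two more:
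$$z^\pm=Q^\top y^\pm,\qquad y^\pm=\pm\rho e_1+\sqrt{1-\rho^2}\,e_2,\qquad \sqrt{1-\rho^2}=\frac{0.9}{a-0.1},\quad\rho>0.$$
These have $\lambda=a$ and are exactly the global maximizers of $\Psi$. All solutions of (3.1) are bounded and $\Psi$ is a strict Lyapunov function, so every solution converges to an equilibrium.

The next lemma is the source of the lower bound. A large $z'$, in any direction, drives $z_0$ towards zero, and zero lies on the same side of $z^\circ$ as $z^-$.

**Lemma 3.1.** *There are $R\ge3$ and $a\in(1,1.05]$ such that every solution of (3.1) starting in*
$$\mathcal K=\{|z_0|\le3,\ R/2\le\|z'\|\le R\}\cup\{|z_0|\le0.025,\ \|z'\|\le R\}$$
*converges to $z^-$.*

*Proof.* Put $u=0.05-z_0$, so that $u(z^+)<0=u(z^\circ)<u(z^-)$. Let $\phi=\sum_{\nu\ge1}z_\nu$ and $\kappa=\omega_q/4$. From $|Y_3|\le2\gamma|\phi|\le2\gamma\sqrt q\,\|z'\|$ we get
$$\frac{d}{dt}\|z'\|\le-(\omega_q-2q\gamma^2)\|z'\|\le-2\kappa\|z'\|.\tag{3.2}$$

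Define $\chi(\lambda)=1-f_0^\top(\lambda I-B)^{-1}f_0$ for $\lambda\ge0.6$. This function increases strictly to 1. It vanishes at $a$, because $(aI-B)e_1=0.95f_0$. The identity $(\lambda I-B)e_2=(\lambda-0.1)e_2+0.05f_0$ gives
$$f_0^\top(\lambda I-B)^{-1}b=\frac{0.045\,\chi(\lambda)}{\lambda-0.1}.$$
Consequently, with $\lambda=\lambda(Qz+b)$,
$$\dot z_0=\chi(\lambda)\Big(\frac{0.045}{\lambda-0.1}-z_0\Big).\tag{3.3}$$

**Step 1: for $a=1$, the half-space $u>0$ is forward invariant.** Let $\bar y=(I-B)^{-1}(Qz+b)$. Then
$$(I-E)\bar y=b+Q(z-Q^\top\bar y).$$
The first coordinate gives $z_0=f_0^\top\bar y$, and the second then gives $\bar y_2=1$. Hence $\|\bar y\|\ge1$. Since $\|(\lambda I-B)^{-1}(Qz+b)\|$ decreases strictly in $\lambda$, we conclude that $\lambda\ge1$. Thus $0\le\chi<1$, and (3.3) implies
$$\dot u\ge-\chi(\lambda)u.\tag{3.4}$$

**Step 2: for $a=1$, a large $z'$ forces $u>0$.** Consider a sequence of solutions with $|z_0(0)|\le3$ and $\|z'(0)\|\to\infty$. Pass to a subsequence along which $z_0(0)\to\bar z$ and $z'(0)/\|z'(0)\|\to\hat z$. For $\nu\ge1$,
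$$z_\nu(t)=e^{-\omega_\nu t}z_\nu(0)+O(1).$$
The $\omega_\nu$ are distinct, so $\sum_{\nu\ge1}\hat z_\nu e^{-\omega_\nu t}$ has finitely many real zeros. At every other time, $\lambda\ge\gamma|\phi|-0.2\to\infty$.

The coefficients of the scalar linear equation (3.3) therefore converge boundedly, almost everywhere, to those of $\dot z_0=-z_0$. Hence $z_0(5)\to e^{-5}\bar z<0.05$. It follows that we can fix $R\ge3$ so that $u(5)>0$ whenever $|z_0(0)|\le3$ and $\|z'(0)\|\ge R/2$.

Now every solution from $\mathcal K$ has $u>0$ for $t\ge5$. It converges to $z^\circ$, so $\chi(\lambda)\to0$. By (3.2) and (3.4), $\|z'\|/u\to0$. Thus, for any $\theta>0$, it enters the open set
$$\mathcal W_\theta=\{\|z'\|<\min(u,\theta)\}.$$
For fixed $\theta$, compactness of $\mathcal K$ and continuous dependence show that this remains true for all $a$ sufficiently close to 1.

**Step 3: for $a>1$ close to 1, solutions in $\mathcal W_\theta$ converge to $z^-$.** The right side of (3.3) is smooth in $(a,u,\phi)$, is even in $\phi$, and vanishes at $u=\phi=0$. Hence
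$$\dot u\ge\psi(a,u)u-C\|z'\|^2\qquad(|u|,\|z'\|\le1),$$
where $\psi$ is continuous and
$$\psi(a,0)=-\chi(1)\Big(1+\frac1{18}\frac{\partial\lambda}{\partial z_0}\Big).$$
Since $|\partial\lambda/\partial z_0|\le1.5$, we have $\psi(1,0)=0$ and $\psi(a,0)>0$ for $a>1$.

Choose $0<\theta\le0.05$ so that $C\theta\le\kappa$ and $\psi\ge-\kappa$ on $[1,1+\theta]\times[0,2\theta]$. Then fix $a\in(1,1+\theta]$ as permitted by Step 2.

Once a solution enters $\mathcal W_\theta$, the inequality $\|z'\|<\theta$ persists. Put $U=u-\|z'\|$. Whenever $0\le U\le\theta$,
$$\dot U\ge\psi u+\kappa\|z'\|\ge\psi U.$$
So $U$ stays positive, which excludes the limit $z^+$. If the limit were $z^\circ$, then eventually $\psi>0$ and $U$ would increase, contradicting $U\to0$. The limit is therefore $z^-$. □

## 4. Matrices that defeat the starting point strategy

**Theorem 4.1.** *Suppose all $n_i\ge3$. Fix distinct block indices $j,l$ and $0<\eta<1$, and let $q=\sum_{i\ne j}(n_i-1)-1$. For every sufficiently small $\delta>0$ there are a matrix $A\succ0$ and a set $\mathcal B\subset\mathcal M$ with the following properties.*

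1. *The uniform measure of $\mathcal M\setminus\mathcal B$ is at most $C(\mathcal P,\eta)\,\delta^{(1-\eta)q/2}$.*
2. *The set $\mathcal B$ is invariant under the reflections and contains every $x\in\mathcal M$ with $x_l=\pm v_l$.*
3. *Every corrected run from $\mathcal B$, with either algorithm, has $\sup r<(1-\delta)r^*$.*

### 4.1. The construction

Take the data of Section 3 in $\mathbb R^{n_j}$, with $R$ and $a$ from Lemma 3.1. Name the coordinates of $x$ as follows:

- $y=x_j$;
- $t_i$ is the first coordinate of $x_i$, for $i\ne j$;
- $\xi_0$ is the second coordinate of $x_l$;
- $\xi'=(\xi_1,\dots,\xi_q)$ lists all remaining coordinates.

Let $l'=l$ if $m=2$. Otherwise let $l'$ be any index other than $j$ and $l$. For $h,\beta\in(0,0.05]$ and $\epsilon>0$, put $b_\beta=b+\beta e_1$ and define $A$ by
$$x^\top Ax=\sum_{i\ne j}t_i^2+\sum_{\nu=0}^q(1-h\omega_\nu)\xi_\nu^2+2\epsilon\sum_{\nu=0}^q\sqrt{h\omega_\nu}\,\xi_\nu f_\nu^\top y+\epsilon^2\big(y^\top By+2t_{l'}b_\beta^\top y\big).$$
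The Schur complement on block $j$ is at least $\epsilon^2\big(0.05-\frac h{1-h}-\epsilon^2\big)I$. Hence $A\succ0$ for small $h$ and $\epsilon$. For $i\ne j$, the block $A_{ii}$ is diagonal with distinct entries, $\sigma_1(A_{ii})=1$, and $v_i$ lies along the $t_i$ axis.

We shall fix $h$ and $\beta$ first and then take $\epsilon$ small. Constants in estimates as $\epsilon\to0$ may depend on $h$ and $\beta$.

Introduce $z_\nu=\sqrt{h\omega_\nu}\,\xi_\nu/\epsilon$. On $\mathcal M$,
$$r=m-1+\epsilon^2\hat r,\qquad \hat r=\Phi(z,y)+2(t_{l'}b_\beta-b)^\top y.\tag{4.1}$$
A sweep of either algorithm has the form
$$\begin{aligned}
\lambda_iz_\nu^+&=(1-h\omega_\nu)z_\nu+h\omega_\nu f_\nu^\top\tilde y&&(\xi_\nu\text{ in block }i),\\
\lambda_it_i^+&=t_i+\mathbf 1_{\{i=l'\}}\,\epsilon^2b_\beta^\top\tilde y&&(i\ne j),\\
\epsilon^{-2}\lambda_jy^+&=By+Q\tilde z+\tilde t_{l'}b_\beta.
\end{aligned}\tag{4.2}$$
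A tilde means the old or the new value, according to the order of updating. The arguments below hold for every order. For $i\ne j$,
$$\lambda_i=\|A_{ii}x_i\|+O(\epsilon).\tag{4.3}$$
Finally, set $\mathcal B=\mathcal B_1\cup\mathcal B_2$, where
$$\mathcal B_1=\{\|\xi'\|\ge\epsilon^{1-\eta},\ |t_l|\ge\epsilon^q\},\qquad \mathcal B_2=\{|z_0|\le0.025\}.$$

### 4.2. Convergence analysis

We first show that an iteration which meets $\mathcal K$ is trapped, and that (1.3) does not detect the trap. The comparison with (3.1) is a standard slow–fast reduction.

**Lemma 4.2.** *One can fix $h$ and $\beta$ so that the following holds for all small $\epsilon$. If some iterate has $z\in\mathcal K$, then $r_\infty\le r^*-\beta\rho\epsilon^2$, and every accumulation point satisfies (1.3).*

*Proof.* Choose $\varsigma>0$ so that $\|z^+-z^-\|>2\varsigma$ and
$$Y_1(g)<0,\quad Y_2(g)>\tfrac12\qquad\text{whenever }\|g-Qz^--b\|\le3\varsigma.\tag{4.4}$$
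Choose $\Delta>0$ so that $\Psi\le\Psi^*-3\Delta$ on the shell $\varsigma\le\|z-z^-\|\le2\varsigma$. Then
$$\mathcal V=\{\|z-z^-\|<\varsigma,\ \Psi>\Psi^*-\Delta\}$$
is an open neighborhood of $z^-$ that is forward invariant under (3.1). By Lemma 3.1 and compactness, the flow maps $\mathcal K$ into a compact subset of $\mathcal V$ at some time $T\ge1$.

Count iterations from the one with $z\in\mathcal K$. As long as $z$ is bounded, we have $|t_i|=1-O(\epsilon^2)$ and $\lambda_i=1+O(\epsilon^2)$ for $i\ne j$, and the $t_i$ keep their signs. The iteration commutes with $x\mapsto-x$, and $\mathcal K=-\mathcal K$. So we may assume $t_{l'}>0$.

For any fixed number of steps, (4.2) converges uniformly as $\epsilon\to0$ to
$$z_\nu^+=z_\nu+h\omega_\nu(f_\nu^\top\tilde y-z_\nu),\qquad y^+=\frac{By+Q\tilde z+b_\beta}{\|By+Q\tilde z+b_\beta\|}.$$
In this limiting recursion, $|z_\nu|$ never exceeds $\max\{1,|z_\nu^{(0)}|\}$, so $z$ moves by $O(h)$ per step. The contraction property of Section 3 gives
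$$\|y^{(k)}-Y(Qz^{(k)}+b)\|\le2\cdot3^{-k}+O(h+\beta).$$
Thus $z^{(k)}$ follows Euler's method for (3.1), with defect $O(h(3^{-k}+h+\beta))$ at step $k$. By Gronwall's inequality, at step $k=\lceil T/h\rceil$ it lies within $O(h+\beta)$ of the flow at time $T$. This is uniform in $z^{(0)}\in\mathcal K$ and in $y^{(0)}$.

Fix $h$ and $\beta$ sufficiently small, with $\beta<\min\{\Delta/4,\varsigma/2\}$. For small $\epsilon$, the true iterate at that step then satisfies
$$\|z-z^-\|<\varsigma,\qquad \hat r>\Psi^*-2\Delta.$$
On the shell, with $t_{l'}>0$, (4.1) gives $\hat r\le\Psi+2\beta+O(\epsilon^2)<\Psi^*-2\Delta$. The value $\hat r$ never decreases, and for small $h$ and $\epsilon$ the steps in $z$ are shorter than $\varsigma$. Hence all later iterates satisfy $\|z-z^-\|<\varsigma$.

For such $z$, the function $\Phi(z,y)+2\beta y_1$ is maximized at $y=Y(Qz+b_\beta)$, whose first coordinate is negative by (4.4). Therefore $\hat r\le\Psi^*+O(\epsilon^2)$ along the iteration. On the other hand, the feasible point with $z=z^+$, $y=\rho e_1+\sqrt{1-\rho^2}\,e_2$ and all $t_i>0$ shows that
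$$\max_{\mathcal M}\hat r\ge\Psi^*+2\beta\rho-O(\epsilon^2).\tag{4.5}$$
This proves the bound on $r_\infty$.

At an accumulation point, $y=Y(Qz+t_{l'}b_\beta)$ and $\lambda_j\ge0.6\epsilon^2>\sigma_1(A_{jj})$. By (4.4), $b_\beta^\top y>0$. The second line of (4.2) then gives $\lambda_i\ge1=\sigma_1(A_{ii})$ for all $i\ne j$. □

Next we show that $z_0$ becomes bounded before $z'$ does.

**Lemma 4.3.** *For small $\epsilon$, an iteration started in $\mathcal B$ either has an iterate with $z\in\mathcal K$, or has $\|z'\|>R$ at every step and $|z_0|\le3$ eventually.*

*Proof.* Equations (4.2) and (4.3) give three estimates.

(a) Suppose $\|z'\|\ge1$. The right sides of the equations for $z_1,\dots,z_q$ form a vector of norm at least $(1-2h\omega)\|z'\|$. Since $\lambda_i\le1+O(\epsilon)$,
$$\|z'^+\|\ge e^{-3h\omega}\|z'\|.$$

(b) Suppose $\xi_0^2\le\frac14$. Then $\lambda_l\ge1-h/4-h\omega-O(\epsilon)\ge1-h/2$, so
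$$|z_0^+|-2\le\frac{1-h}{1-h/2}\,(|z_0|-2).$$
The factor is at most $e^{-h/2}$. In particular, the condition $\xi_0^2\le\frac14$ persists.

(c) Suppose $\xi_0^2>\frac14$. Then $\lambda_l\le\sqrt{1-(2h-h^2)/4}+O(\epsilon)\le1-h/5$.

By (a), $\|z'\|$ cannot pass from above $R$ to below $R/2$ in one step. For a start in $\mathcal B_2$, (b) gives $|z_0|\le2$ at every step, and the claim follows.

Now start in $\mathcal B_1$, so that initially $\|z'\|\ge\sqrt{h\omega_q}\,\epsilon^{-\eta}$. Put $S=h^{-1}\ln(1/\epsilon)$. We bound the number of steps spent in case (c).

- If $m\ge3$, then $l\ne l'$, and $|t_l|$ grows by a factor of at least $e^{h/5}$ per step. It starts at $\epsilon^q$ or above and cannot exceed 1.
- If $m=2$, then all of $z'$ belongs to block $l$. Its norm grows by a factor of at least $(1-2h\omega)/(1-h/5)\ge e^{h/10}$ per step and cannot exceed $1/\epsilon$.

Either way, case (c) lasts at most $10qS$ steps. Since $|z_0|\le1/\epsilon$, (b) then gives $|z_0|\le3$ for all $k\ge13qS$. For $k\le13qS$, (a) gives
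$$\|z'\|\ge\sqrt{h\omega_q}\,\epsilon^{-\eta+39q\omega}=\sqrt{h\omega_q}\,\epsilon^{-0.35\eta}>R.$$
Hence the first iterate with $\|z'\|\le R$, if there is one, has $z\in\mathcal K$. □

Only the second alternative of Lemma 4.3 can trigger a correction.

**Lemma 4.4.** *In that alternative, for small $\epsilon$, we have $r_\infty\le r^*-\beta\rho\epsilon^2$, and every accumulation point belongs to $\mathcal B_2$.*

*Proof.* By (4.1) and the second formula for $\Phi$,
$$\hat r\le a+2\|b_\beta\|-(R-1)^2<0<\Psi^*.$$
Together with (4.5), this proves the first claim.

An accumulation point solves the MEP and has $\|z'\|\ge3$ and $|z_0|\le3$. For $i\ne j$, we have $(A_{ii}-\lambda_iI)x_i=O(\epsilon)$, and the diagonal entries of $A_{ii}$ are distinct. So $x_i$ lies within $O(\epsilon)$ of a signed coordinate vector. Thus each $z_\nu$ is either $O(1)$ or $\pm\sqrt{h\omega_\nu}/\epsilon+O(1)$.

The second possibility occurs for some $\nu\ge1$. Otherwise (4.2) would give $\lambda_i=1+O(\epsilon^2)$ for $i\neq j$ and $z=Q^\top y+O(\epsilon^2)$, contradicting $\|z'\|\ge3$.

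A nonempty signed sum of the distinct numbers $\sqrt{\omega_\nu}=2^{1-\nu}\sqrt\omega$ cannot vanish. Hence the third coordinate of $By+Qz+t_{l'}b_\beta$ has modulus at least $c/\epsilon$, while its first two coordinates are $O(1)$. It follows that $y_1$ and $y_2$ are $O(\epsilon)$.

Finally, $(\lambda_l-1+h)z_0=hf_0^\top y$ and $\lambda_l\ge1-h/2$. So $|z_0|\le2|f_0^\top y|=O(\epsilon)$. □

*Proof of Theorem 4.1.* Choose $\epsilon$ by $\beta\rho\epsilon^2=(m+1)\delta$.

The condition $\|\xi'\|<\epsilon^{1-\eta}$ confines $x_l$ to a tube about a great circle, and every other block except $x_j$ to two caps. Its probability is $O(\epsilon^{(1-\eta)q})$. Also $\Pr[|t_l|<\epsilon^q]=O(\epsilon^q)$. This proves property 1.

A reflection in a block $i\ne j$ only changes the sign of $t_i$, and membership in $\mathcal B$ does not depend on $x_j$. If $x_l=\pm v_l$, then $z_0=0$. This proves property 2.

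By Lemmas 4.2–4.4, every iteration from $\mathcal B$ has $r_\infty\le r^*-(m+1)\delta$. This is less than $(1-\delta)r^*$, because $r^*\le m$ for small $\epsilon$. Each accumulation point either satisfies (1.3) or lies in $\mathcal B_2$. A correction multiplies $z_0$ by a number of modulus at most 1, so it preserves $\mathcal B_2$. Every later stage of the corrected run therefore starts in $\mathcal B$ as well. This proves property 3. □

*Proof of Theorem 1.1.* The lower bound is Corollary 2.3. For the upper bound, apply Theorem 4.1 with $j$ a smallest block, so that $q=N-1$, and enlarge $C$ to cover the remaining values of $\delta$. For the last assertion, choose $l$ among the blocks initialized at eigenvectors and take any $j\ne l$. □

## 5. Conclusions

For a fixed partition into sets of at least three variables, the worst-case number of random restarts needed for relative accuracy $\delta$ lies between $\delta^{-(N-1)/2+o(1)}$ and $O(\delta^{-N/2})$. Gauss–Seidel updating, reordering of the blocks, and corrections prompted by (1.3) all remain subject to the lower bound. This includes the case of two sets, where the optimal value is available from a convex problem.

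Three questions remain. The first is to close the gap of $1/2$ in the exponent, which in our construction comes from the single coordinate $\xi_0$. The second concerns standardized data. Our matrices have $\|A_{jj}\|$ of order $\delta$, and Corollary 2.3 shows that $O(\delta^{-(n-m)/4})$ restarts suffice for correlation matrices, but we have not proved a matching lower bound for that class. The third is the worst-case behavior of methods that maximize exactly over each block, such as the alternating variable method [11], which our analysis does not cover.
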